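# When Is the Capacity-Achieving Prior of Batch-Online Prediction Discrete?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A predictor observes $N$ training symbols and is tested on $L$ more under the log-loss. Its min-max regret is a conditional capacity, and some prior achieving this capacity is known to be discrete. We ask when all of them are. We prove that, for every $N$ and $L$ and any number of parameters, all capacity-achieving priors are supported on one finite set, of size polynomial in $N+L$. The class need only be described by polynomial conditions on probabilities and, separately, on log-probabilities, with hidden variables allowed. This covers the multinomial class, exponential families, their mixtures, and ReLU networks with a softmax output. A single condition mixing probabilities with their logarithms can produce an optimal prior with no atoms. We also show that the prior is unique for the binary class but not for all larger alphabets, and we find its limit when $N$ is fixed and $L$ grows.**

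## I. Introduction

In universal prediction with the log-loss, the min-max predictor is a Bayesian mixture, and its prior achieves the capacity of the channel from the hypothesis to the data [1]. Fogel and Feder [2] considered a setting between online and batch prediction, with $N$ training symbols and $L$ test symbols. There the prior maximizes the conditional information $I(Y^L;\Theta|Y^N)$.

They remark that discreteness of the prior, familiar from the online case, is no longer assured once there is training. They also report numerical solutions that occupy most of a fine grid. This suggests a question: *for which hypothesis classes must every capacity-achieving prior be discrete?*

An optimal prior lives on the set where the regret of the min-max predictor is maximal. With one parameter, this set is discrete as soon as the regret is analytic and not constant. With two or more parameters, an analytic function can be maximal along a whole curve, and the usual argument stops.

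We exclude such curves by using the specific form of the regret, which is a polynomial minus the entropy. The algebraic independence of functions and their logarithms forces the Fisher information along any curve of maximizers to vanish, so the curve is a point. To our knowledge, the resulting theorem is new even for $N=0$ and the ternary multinomial class.

After reviewing earlier work and stating the problem, we prove the finiteness theorem and show that its main assumption cannot be dropped. We then discuss uniqueness for the multinomial class, and finally identify the limit of the prior for long test sequences.

## II. Previous Works

### A. Online Prediction

Witsenhausen [3] used convexity to show that a channel with finitely many outputs has *some* optimal input with finite support. A result of this type for the multinomial channel appears in [4].

Statements about *every* optimal input go back to Smith's analyticity argument for the scalar Gaussian channel [5]. For the binomial channel with $L$ trials, the optimal input is unique and has at most $\lfloor L/2\rfloor+2$ atoms [6]. For vector inputs, analyticity shows in general only that the support is a thin set [7], and for the planar Gaussian channel the support consists of circles [8]. Discrete optimal priors in multi-parameter models were observed numerically in [9].

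As $L\to\infty$, Jeffreys' prior approaches the capacity for smooth classes [10] and for the closed simplex [11].

### B. Prediction with Training

Komaki [12] studied the maximizers of the conditional information under the name latent information priors. Kojima and Komaki [13] related them, for long tests, to conditional normalized maximum likelihood. Conditional versions of the redundancy-capacity theorem appear in [2], [12] and [14].

The closest result to ours is due to Bondaschi and Gastpar [14, Theorem 2]. For an alphabet of size $m$, it shows that an optimal prior *may be chosen* with at most $1+m^N(m^L-1)$ atoms. This does not restrict the other optimal priors, and Section V shows that there can be many.

### C. Algebraic Tools

Step 2 in the proof of Theorem 1 is Ax's argument for the functional Schanuel conjecture [15]. We reproduce the part that we need. Our contribution is to combine it with the optimality conditions and the Fisher information.

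We also use two published facts.

- **(A)** A real-analytic subset of $\mathbf R^s$ is a countable union of connected analytic submanifolds [16].
- **(B)** The zero set in $\mathbf R^s$ of a polynomial of degree $d\ge1$ in $z_1,\dots,z_s,e^{z_1},\dots,e^{z_s}$ has at most $c_sd^{2s}$ connected components, where $c_s$ depends only on $s$. This is Khovanskii's bound [17], [18].

## III. Formal Problem Statement

Let $\Delta$ be the simplex of distributions on an alphabet of size $m$. A hypothesis class is a nonempty compact set $\Theta\subseteq\Delta$, and the symbols are i.i.d. according to some $p\in\Theta$. Parameter values that give the same distribution are thus identified. Logarithms are natural.

Let $N\ge0$, $L\ge1$ and $n=N+L$. Write $y^n=(y^N,y^L)$ for the training and test parts. The regret of a predictor $q$ is

$$R(p,q)=\frac1L\sum_{y^n}p(y^n)\log\frac{p(y^L)}{q(y^L|y^N)}. \tag{1}$$

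A prior $w$ induces the law $P_w(y^n)=\int p(y^n)\,dw(p)$. By [2], [14],

$$R^*=\min_q\max_{p\in\Theta}R(p,q)=\max_w\frac1L I_w(Y^L;\Theta|Y^N). \tag{2}$$

A prior attaining the maximum is called *capacity-achieving*.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and strict inequalities. A map is semialgebraic if its graph is. Exponentials and logarithms of vectors are taken coordinatewise.

*Definition 1:* The class $\Theta$ is *split* if it is a finite union of sets

$$\{\phi(e^x):\ x\in W,\ e^x\in V\}, \tag{3}$$

where $V,W\subseteq\mathbf R^k$ and $\phi:V\to\Delta$ are semialgebraic.

The dimension $k$ is arbitrary. The restriction is that each polynomial condition involves either $x$ or $e^x$, but not both. The following compact classes are split.

- **Semialgebraic subsets of $\Delta$.** These include $\Delta$ itself, finite grids and Bayesian networks with hidden nodes. They also include Markov and hidden Markov models, when each symbol is an independent block of fixed length.
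- **Softmax models** $p_y\propto e^{x_y}$ with $x$ in a compact semialgebraic set. These include exponential families with arbitrary real statistics and, for instance, a ball of natural parameters.
- **ReLU networks with a softmax output** and weights in a box. Here a symbol is a feature-label pair, and the feature has a known law on a finite set.
- **Mixtures** of a fixed number of such models, with free mixing weights.

## IV. Theoretical Results

Fix a min-max predictor $q^*$, and define its *contact set*

$$Z=\{p\in\Theta:\ R(p,q^*)=R^*\}.$$

We begin with the optimality conditions. Parts (a) and (b) are standard.

*Lemma 1:*

(a) There is a polynomial $G$ of degree at most $n$ such that, on $\Theta$,

$$R(p,q^*)=\sum_yp_y\log p_y+G(p). \tag{4}$$

(b) A prior $w$ is capacity-achieving if and only if $w(Z)=1$ and $P_w(y^n)=P_w(y^N)\,q^*(y^L|y^N)$ for all $y^n$.

(c) If some $p\in\Theta$ has full support, then all capacity-achieving priors induce the same law of $Y^n$.

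*Proof:* Since $R^*\le\log m$, a sequence with $q^*(y^L|y^N)=0$ has probability zero under every $p\in\Theta$. So (4) holds with $G(p)=-\frac1L\sum p(y^n)\log q^*(y^L|y^N)$, summed over the remaining sequences.

For every prior,

$$R^*-\frac1LI_w(Y^L;\Theta|Y^N)=\int\big(R^*-R(p,q^*)\big)\,dw+\frac1L\,\mathbf E\,D\big(P_w(\cdot|Y^N)\,\|\,q^*(\cdot|Y^N)\big). \tag{5}$$

Both terms on the right are nonnegative, which gives (b).

In case (c), $q^*$ is strictly positive. Consider the Markov chain on strings of length $N$ that appends $L$ symbols drawn from $q^*$ and then deletes the first $L$ symbols. This chain is irreducible. By (b) and exchangeability, the law of $Y^N$ under a capacity-achieving prior is stationary for it. That law is therefore unique, and with $q^*$ it determines the law of $Y^n$. ■

Our main result is the following.

*Theorem 1:* If $\Theta$ is split, then $Z$ is finite for every $N\ge0$ and $L\ge1$. Hence all capacity-achieving priors are supported on one finite set, and they form a polytope. Moreover, $|Z|\le c\,n^c$ for a constant $c$ depending only on $\Theta$. For $\Theta=\Delta$, we have $|Z|=O(n^{2m})$, with a constant depending only on $m$.

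*Proof of Theorem 1:*

**Step 1: Reduction to arcs.** It suffices to treat one set of the form (3). Partition $V$ according to the support $S$ of $\phi(u)$. On each part, replace $V$ by the graph of $u\mapsto(\phi_y(u))_{y\in S}$, and replace $W$ by $W\times\mathbf R^S$.

After renaming, $S\subseteq\{1,\dots,k\}$, and the hypothesis attached to $x$ gives probability $e^{x_y}$ to each letter $y\in S$. By splitting further, we may assume that each of $V$ and $W$ is defined by a conjunction of equations and strict inequalities. Put

$$X=\{x\in W:\ e^x\in V\},\qquad F(x)=\sum_{y\in S}x_ye^{x_y}+G(e^x),$$

where $G$ now depends only on the coordinates in $S$. By (4), $F\le R^*$ on $X$. Steps 2–4 prove the following claim.

*Claim: If $x(t)$ is a real-analytic arc in $X$, defined on an open interval, and $F(x(t))\equiv R^*$, then $x_y(t)$ is constant for every $y\in S$.*

**Step 2: Ax's argument.** Put $u(t)=e^{x(t)}$. Let $\mathcal M$ be the field of quotients of real-analytic functions on the interval, and regard $x$ and $u$ as vectors in $\mathcal M^k$. Orthogonality in $\mathcal M^k$ refers to $a\cdot b=\sum_ia_ib_i$.

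Let $E$ be the set of all derivations of $\mathcal M$ over $\mathbf R$, that is, all $\mathbf R$-linear maps $\partial:\mathcal M\to\mathcal M$ obeying the product rule. It is a vector space over $\mathcal M$, it is closed under commutators, and it contains $\partial_t=d/dt$. Define three $\mathcal M$-linear maps from $E$ to $\mathcal M^k$:

$$\xi(\partial)=(\partial x_i)_i,\qquad \eta(\partial)=(\partial u_i/u_i)_i,\qquad \omega=\eta-\xi .$$

Denote their images by $T_W$, $T_V$ and $\Omega$, respectively.

We have $\omega(\partial_t)=0$, and so

$$\omega([\partial_t,\partial])=\partial_t\,\omega(\partial)-\partial\,\omega(\partial_t)=\partial_t\,\omega(\partial).$$

Thus $\Omega$ is closed under $\partial_t$. Take its basis in reduced echelon form. The derivative of a basis vector lies in $\Omega$ and vanishes at all pivot positions, so it is zero. Hence $\Omega$ is the $\mathcal M$-span of a real subspace $A\subseteq\mathbf R^k$.

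Let $c\in\mathbf R^k$ be orthogonal to $A$, and put $v=c\cdot x$. Then

$$\partial v=\sum_ic_i\,\frac{\partial u_i}{u_i}\qquad\text{for all }\partial\in E. \tag{6}$$

We show that $v$ is constant. Otherwise $v$ is transcendental over $\mathbf R$. Extend it to a transcendence basis of $\mathcal M$, and let $K$ be the field generated over $\mathbf R$ by the other basis elements. There is a derivation $\partial\in E$ that vanishes on $K$ and has $\partial v=1$.

The $u_i$ are algebraic over $K(v)$. By Puiseux's theorem, $K(v,u_1,\dots,u_k)$ embeds over $K(v)$ in a field $\overline K((v^{-1/r}))$ of series in decreasing powers of $v$. Derivations extend uniquely to algebraic extensions, so $\partial$ acts on this subfield as the termwise derivative $d/dv$. The logarithmic derivative of a nonzero series contains only powers $v^{-s}$ with $s\ge1$. The right side of (6) therefore cannot equal $1$, a contradiction.

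So $c\cdot x$ is constant for every $c\perp A$, and both sides of (6) vanish. This shows that $T_W$ and $T_V$ are contained in $\Omega$. Since $\omega=\eta-\xi$, we obtain

$$T_V+T_W=\Omega. \tag{7}$$

**Step 3: Lagrange multipliers.** Let $g=\nabla F(x(t))\in\mathcal M^k$. We show that

$$g=\lambda+\mu\quad\text{for some }\lambda\perp T_V,\ \mu\perp T_W. \tag{8}$$

Here "generic $t$" means all $t$ outside a discrete set. For an analytic arc $z(t)$, let $f=(f_1,\dots,f_j)$ generate the prime ideal of real polynomials vanishing along it. Their common zero set is the Zariski closure of the arc. We recall two standard facts about the Jacobian matrix $\nabla f$.

- The kernel of $\nabla f(z)$ in $\mathcal M^k$ is $\{\partial z:\partial\in E\}$. This is the extension theorem for derivations [19, Ch. VIII, §5].
- For generic $t$, the closure is an analytic manifold near $z(t)$. On this manifold, the rank of $\nabla f$ equals the rank of $\nabla f(z)$ over $\mathcal M$, and its kernel is the tangent space [20, §3.3].

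Let $V_0$ and $W_0$ be the Zariski closures of the arcs $u(t)$ and $x(t)$. For generic $t$, the manifolds $\log V_0$ and $W_0$ have three properties near $x(t)$.

First, their intersection lies in $X$. Indeed, the equations defining $V$ and $W$ hold on the closures, and the strict inequalities persist nearby.

Second, both lie in the affine space $x(t)+A$. To see this, let $c\perp A$. The linear function $c\cdot x$ is constant along the arc, hence on $W_0$. Also $c\perp T_V$, so appending the row $(c_i/u_i)_i$ to the Jacobian of $V_0$ does not increase its rank over $\mathcal M$. The minors expressing this, cleared of denominators, vanish along the arc and hence on $V_0$. So $c\cdot\log u$ has zero differential on $V_0$ near $u(t)$.

Third, they meet transversally inside $x(t)+A$. Elements of $T_V$ and $T_W$, evaluated at $t$, are tangent to $\log V_0$ and $W_0$, respectively. By (7), each vector in a basis of $A$ is a sum of two such elements.

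The intersection is therefore a manifold in $X$ whose tangent space is the intersection of the two tangent spaces. On it, $F$ is maximal at $x(t)$. For each $\zeta\in T_V\cap T_W$, it follows that $g(t)\cdot\zeta(t)=0$ for generic $t$, and so $g\cdot\zeta=0$ in $\mathcal M$. Since $(T_V\cap T_W)^\perp=T_V^\perp+T_W^\perp$, this proves (8).

**Step 4: The Fisher information vanishes.** Define $p\in\mathcal M^k$ by $p_i=u_i$ for $i\in S$ and $p_i=0$ otherwise. Then $g_i=p_i(1+x_i)+u_iG_i(u)$, where $G_i$ is the $i$-th partial derivative of $G$.

Apply any $\partial\in E$ to the identity $p\cdot x+G(u)=R^*$. The result is $p\cdot\xi(\partial)+(g-p)\cdot\eta(\partial)=0$, that is,

$$g\cdot\eta(\partial)=p\cdot\omega(\partial).$$

On the other hand, (8) gives

$$g\cdot\eta(\partial)=\mu\cdot\eta(\partial)=\mu\cdot\omega(\partial).$$

So $p-\mu$ is orthogonal to $\Omega$, which contains $T_W$. As $\mu\perp T_W$, we conclude that

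$$p\cdot\partial x=0\qquad\text{for all }\partial\in E. \tag{9}$$

Now use (9) for the three derivations $\partial$, $\partial_t$ and $[\partial_t,\partial]$. With a dot denoting $\partial_t$,

$$0=\partial_t(p\cdot\partial x)-\partial(p\cdot\dot x)-p\cdot[\partial_t,\partial]x=\dot p\cdot\partial x-\partial p\cdot\dot x=-\,\dot p\cdot\omega(\partial).$$

The last equality uses $\dot p_i=p_i\dot x_i$ and $\partial p_i=p_i\,\eta_i(\partial)$. Thus $\dot p\perp\Omega$. But $\dot x\in T_W\subseteq\Omega$, and therefore

$$0=\dot p\cdot\dot x=\sum_{y\in S}p_y(t)\,\dot x_y(t)^2 .$$

This sum is the Fisher information of the arc. Each $p_y(t)$ in it is positive, so $\dot x_y=0$ for all $y\in S$. The claim follows.

**Step 5: Counting.** Replace each strict inequality $h>0$ defining $X$ by an equation $hz^2=1$ in a new variable $z$. Add the equation $F=R^*$, and sum the squares of all the equations. This gives a zero set $\widetilde Z$ of the type in (B), whose projection is $\{x\in X:F(x)=R^*\}$. Its degree is $O(n)$, and its number of variables depends only on $\Theta$.

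By the claim, the hypothesis $(e^{x_y})_{y\in S}$ is constant on every connected analytic submanifold of $\widetilde Z$. By (A), it takes countably many values on $\widetilde Z$. A nonempty countable connected subset of $\Delta$ is a point, so the hypothesis is constant on each connected component of $\widetilde Z$. Now (B) gives $|Z|\le c\,n^c$.

For $\Theta=\Delta$, each face needs at most $m$ variables and only the equations $\sum_ye^{x_y}=1$ and $F=R^*$. This gives $O(n^{2m})$. Finally, the conditions in Lemma 1(b) are linear in $w$, so the optimal priors form a polytope. ■

The theorem also constrains approximate solutions. By (5) and compactness, any sequence of priors whose information tends to the capacity concentrates on arbitrarily small neighborhoods of the finite set $Z$.

Next we show that the separation between $x$ and $e^x$ in Definition 1 is needed. In particular, analyticity of the class is not enough.

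*Theorem 2:* Let $m=3$. For every $N\ge0$ and $L\ge1$, there is a polynomial $G$ such that the class

$$\Theta=\Big\{p\in\Delta:\ \sum_yp_y\log p_y+G(p)\le0\Big\}$$

has a capacity-achieving prior with a positive density on an analytic closed curve. The same prior is capacity-achieving when the class is the curve itself.

*Proof of Theorem 2:* Let $p_0$ be the uniform distribution. On the plane $\sum_yv_y=0$, use the norm $\|v\|^2=3\sum_yv_y^2$, and let $e(\alpha)$ be the unit vector at angle $\alpha$. Consider priors with mean $p_0$ that are supported in $\|p-p_0\|\le2\epsilon$. The laws of $Y^n$ that they induce form a compact convex set $\mathcal C$.

By Taylor's theorem, every $Q\in\mathcal C$ satisfies $Q(y^n)=3^{-n}+O(\epsilon^2)$. Let $q_Q$ be its conditional law of $Y^L$ given $Y^N$. Then $R(p,q_Q)-D(p\|p_0)$ is a polynomial in $p$ with coefficients $O(\epsilon^2)$. Its value at $p_0$ is an average divergence between laws at distance $O(\epsilon^2)$, so it is $O(\epsilon^4)$. Uniformly in $Q$, $\alpha$ and $0\le\rho\le2\epsilon$, we get

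$$R(p_0+\rho e(\alpha),q_Q)=\frac{\rho^2}2+O(\epsilon^3),\qquad \frac{d}{d\rho}R(p_0+\rho e(\alpha),q_Q)=\rho+O(\epsilon^2).$$

For small $\epsilon$, there is thus a unique $\rho_Q(\alpha)\in(\epsilon/2,2\epsilon)$ at which the regret equals $\epsilon^2/2$. By the implicit function theorem, it is jointly continuous in $(Q,\alpha)$ and analytic in $\alpha$.

Draw $\alpha$ with density proportional to $1/\rho_Q(\alpha)$, and let $w_Q$ be the law of $p_0+\rho_Q(\alpha)e(\alpha)$. Its mean is $p_0$, so $Q\mapsto P_{w_Q}$ maps $\mathcal C$ continuously into itself. By Brouwer's theorem, it has a fixed point $Q$.

Take $\Theta=\{p:R(p,q_Q)\le\epsilon^2/2\}$, which has the stated form, or take the curve. The predictor $q_Q$ is the Bayes predictor of $w_Q$. Its average regret under $w_Q$ and its maximal regret on $\Theta$ both equal $\epsilon^2/2$. Hence $w_Q$ is capacity-achieving. ■

## V. Multinomial Distribution

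For a binary alphabet, an elementary argument gives more. The next result extends the uniqueness and the support bound of [6] to prediction with training. We identify a hypothesis with the probability $\theta$ of the symbol $1$.

*Theorem 3:* For every compact $\Theta\subseteq[0,1]$, we have $|Z|\le N+L+2$. If $\Theta$ is a nondegenerate interval, then the capacity-achieving prior is unique and has at most $\lfloor(N+L)/2\rfloor+2$ atoms.

*Proof of Theorem 3:* By (4), the points of $Z$ are zeros of

$$f(\theta)=\theta\log\theta+(1-\theta)\log(1-\theta)+G(\theta)-R^*.$$

The function $\theta(1-\theta)f''(\theta)=1+\theta(1-\theta)G''(\theta)$ is a nonzero polynomial of degree at most $n$. By Rolle's theorem, $f$ has at most $n+2$ zeros in $[0,1]$, where zeros in $(0,1)$ are counted with multiplicity.

If $\Theta$ is an interval, every point of $Z$ other than its two endpoints is a multiple zero. So $|Z|\le\lfloor n/2\rfloor+2\le n+1$. By Lemma 1(c), all capacity-achieving priors share their moments of orders $0,\dots,n$. These moments determine the weights on $Z$ through a Vandermonde system. ■

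The first bound applies to any grid. Consequently, the solutions reported in [2, Section VII], which are nonzero on most of a grid much larger than $N+L$, cannot be exact optima. They may well be nearly optimal, since the Arimoto-Blahut iteration keeps every initially positive weight positive at each finite step.

For larger alphabets, uniqueness can fail with a single training symbol.

*Example:* Let $N=L=1$ and $m=27$. Take a Steiner triple system on the alphabet, that is, a family of triples containing each pair of letters exactly once. The lines of $\mathbf F_3^3$ form one. Let $w$ choose a triple uniformly and use the uniform distribution on it.

The Bayes predictor assigns $1/3$ to the training letter and $1/39$ to each other letter. With $s(p)=\sum_yp_y^2$, its regret is

$$\log39-H(p)-s(p)\log13 .$$

Harremoës and Topsøe [21] proved that, for each integer $j\ge1$, the point $(s(p),H(p))$ lies on or above the line through $(1/j,\log j)$ and $(1/(j+1),\log(j+1))$. The link between such inequalities and prediction is discussed in [22].

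The lines for $j=2$ and $j=3$ both pass through $(1/3,\log3)$, with slopes $-6\log\frac32$ and $-12\log\frac43$. The number $-\log13$ lies between these slopes. So the regret is at most $\frac23\log13$, with equality on the support of $w$. Hence $R^*=\frac23\log13$, and *every* Steiner triple system on the alphabet gives a capacity-achieving prior.

In particular, Theorem 1 cannot be obtained by combining uniqueness with the existence results of [3], [14].

## VI. Long Test Sequences

We now ask how the atoms are distributed when $N$ is fixed and $L\to\infty$. Write $P_w^j$ for the law of $Y^j$ under $w$. Let $I_j(w)=I_w(Y^j;\Theta)$, and let $C_j=\max_wI_j(w)$ be the online capacity.

*Theorem 4:* Suppose that a prior $w_J$ satisfies $C_j-I_j(w_J)\to0$ as $j\to\infty$, and that $w_J$-almost every $p$ has full support. Then

$$\Phi(w)=D(w\|w_J)+I_N(w)$$

has a unique minimizer $w_N$, which satisfies

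$$\frac{dw_N}{dw_J}(p)\ \propto\ \exp\big(-D(p^N\|P^N_{w_N})\big). \tag{10}$$

As $L\to\infty$, every sequence of capacity-achieving priors converges weakly to $w_N$, and

$$LR^*=C_{N+L}-\Phi(w_N)+o(1). \tag{11}$$

*Proof of Theorem 4:* The functional $I_N$ is weakly continuous, so $\Phi$ is lower semicontinuous and has a minimizer $w$. Since $w\ll w_J$, the law $P_w^N$ is strictly positive. For every prior $v$,

$$\Phi(v)=\Big[D(v\|w_J)+\int D(p^N\|P_w^N)\,dv\Big]-D(P_v^N\|P_w^N).$$

The bracket is at least $\Phi(v)$ and equals $\Phi(w)$ at $v=w$. So $w$ minimizes the bracket, which gives (10). The identity then becomes

$$\Phi(v)-\Phi(w)=D(v\|w)-D(P_v^N\|P_w^N).$$

The right side is the expected divergence between the two posteriors given $Y^N$. If it is zero, the posteriors agree. Since the likelihood is positive almost everywhere, this forces $v=w$. The minimizer is therefore unique.

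Let $Q_n$ be the online min-max distribution, and put $\delta_n(p)=C_n-D(p^n\|Q_n)\ge0$. For every prior $v$,

$$C_n-I_n(v)=\int\delta_n\,dv+D(P_v^n\|Q_n). \tag{12}$$

For $v=w_J$, both terms tend to zero. By Pinsker's inequality, $\|P^n_{w_J}-Q_n\|_1\to0$ as well.

The density in (10) is bounded by some $b$. Hence $\int\delta_n\,dw_N\to0$, and by data processing,

$$D(P^n_{w_N}\|Q_n)\le D(w_N\|w_J)+b\sum_{y^n}P^n_{w_J}\Big(\log\frac{P^n_{w_J}}{Q_n}\Big)_+ .$$

The sum is at most $D(P^n_{w_J}\|Q_n)+\|P^n_{w_J}-Q_n\|_1$, which tends to zero. Since $LR^*=\max_v[I_n(v)-I_N(v)]$, we get

$$\limsup_{L\to\infty}\,(C_n-LR^*)\le\Phi(w_N).$$

Conversely, let capacity-achieving priors $v_L$ converge weakly to $v$ along a subsequence. By (12),

$$C_n-LR^*\ge D(P^n_{v_L}\|Q_n)+I_N(v_L).$$

The law of the empirical distribution of $Y^n$ tends to $v$ under $P^n_{v_L}$, and to $w_J$ under $Q_n$. By data processing and lower semicontinuity, the lower limit of the right side is at least $\Phi(v)$. Thus $v=w_N$. Compactness of the set of priors gives the convergence of the whole sequence, and (11) follows. ■

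For the multinomial class, Xie and Barron [11] showed that the assumption holds with Jeffreys' prior, whose density is proportional to $\prod_yp_y^{-1/2}$. They also showed that

$$C_n=\frac{m-1}2\log\frac n{2\pi e}+\log\frac{\pi^{m/2}}{\Gamma(m/2)}+o(1).$$

For fixed $N$, equation (11) therefore supplies the constant term that follows the leading term found in [2]. Since $w_N$ has no atoms, the number of atoms in the optimal prior tends to infinity with $L$.

When $N=1$, uniqueness makes $w_1$ symmetric, so $P^1_{w_1}$ is uniform. By (10), the limiting density is proportional to

$$\prod_yp_y^{-1/2-p_y}.$$

A single training symbol thus moves the limit away from Jeffreys' prior.

## VII. Conclusions and Future Work

For every split class and all training and test sizes, the capacity-achieving priors share a finite support set of polynomial size. They need not be unique, and discreteness can fail once a constraint couples probabilities with their logarithms.

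Several questions remain. Networks with several sigmoid layers feed one exponential into another, and Definition 1 does not cover them in general. We do not know whether finiteness still holds there. We have not tried to optimize the exponent in the bound on $|Z|$. It would also be interesting to determine for which $m$, $N$ and $L$ the multinomial prior is unique.
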